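\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}

\title{\Large\bf The Exact Statistical Query Exponent of Sparse Survival Regression under Unknown Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forests are used on censored data in the hope that they will cheaply find a few relevant covariates among many. We study when this is possible. The hazard is bounded and depends on a fixed number $k$ of $p$ independent uniform covariates. Censoring is conditionally independent, satisfies positivity, and has a bounded density during follow-up. It may include drop-out at baseline and may depend on all covariates in an unknown way. To every such hazard we attach an integer $r^*\le k$ and prove that, in the worst case over censoring, finding the relevant covariates has statistical query complexity $\Theta(p^{r^*})$. The matching algorithm needs $O(\log p)$ observations, and it estimates the survival curve at rate $n^{-1/(k+2)}$ when the hazard is Lipschitz. If $r^*\ge2$, some censoring law defeats every greedy forest of depth $o(p)$. Without censoring, a generic time-constant hazard has $r^*=1$. Arbitrarily light worst-case censoring changes this. A time-constant hazard drawn uniformly on a grid with $\ell$ levels per covariate has $r^*=(1-1/\ell)k+O(\sqrt{k\log k})$ with probability tending to one as $k$ grows, and $r^*=k$ on an open set of continuous time-constant hazards. On an open set of smooth ones, the problem is at least as hard as sparse parity with noise, for every algorithm.
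\end{abstract}

\noindent{\it Keywords:} Random forest; Censored quantile regression; Variable selection; Statistical queries; Kaplan--Meier estimation.

\section{Introduction}\label{sec:intro}

Clinical and reliability studies often record many covariates for each subject. The analyst wants to know which of them move the survival time, and by how much, without committing to a model in advance. Random forests \citep{breiman} are a standard choice, partly for computational reasons. A greedy tree examines one covariate at a time, so its cost is linear in the number $p$ of covariates. A search over all sets of $k$ covariates costs $p^k$.

\citet{libradic} proposed to keep this advantage under censoring in a simple way. They grow ordinary regression trees on the observed times and correct for censoring afterwards, through a locally weighted estimating equation. Their theory is for fixed dimension and assumes a consistent estimator of the conditional censoring law. In their experiments the method loses little to an oracle forest that sees the uncensored times. This comparison raises a general question. When $p$ is large and the censoring law is unknown, is the censored problem as easy as the oracle's problem?

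We answer this question for every bounded hazard $\lambda$ that depends on a fixed number $k$ of independent uniform covariates. Censoring is conditionally independent, and each subject is followed to the end of the study with probability at least $g>0$. It may occur at baseline, and it has a bounded density during follow-up. Its dependence on the $p$ covariates need not be sparse or smooth. The answer is given by an integer $r^*(\lambda,g)$, which measures how well censoring can hide relevant covariates from the observed response. The case $g=1$ is the oracle's problem.

The first group of results shows that $r^*$ governs the cost of the problem. An algorithm that uses no estimate of the conditional censoring law finds the relevant covariates from $n=O(\log p)$ observations in time $O(np^{r^*})$. In the worst case over censoring, no statistical query algorithm has a smaller exponent. Procedures that add one covariate at a time can succeed in $o(p)$ steps against every censoring law if and only if $r^*=1$.

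The second group of results computes $r^*$. For uncensored data, hard models such as parity are exceptional, since a generic perturbation gives every relevant covariate a main effect. This is the usual justification for greedy methods. It fails under worst-case censoring, for every $g<1$. For time-constant hazards we prove the following.

\begin{center}
\begin{tabular}{lcc}
\hline
Hazard & $r^*$ for $g=1$ & $r^*$ for fixed $g<1$\\
\hline
Random on an $\ell^k$ grid, $k\to\infty$ & $1$ & $(1-1/\ell)k+O(\sqrt{k\log k})$\\
Random on an $\ell^k$ grid, $\ell\to\infty$ & $1$ & $k$\\
Generic in a certain open set & $1$ & $k$\\
\hline
\end{tabular}
\end{center}

\noindent The first two rows hold with probability tending to one. In the last two rows, a censoring probability of at most one percent per subject raises the statistical query cost from linear to that of exhaustive search, while $O(\log p)$ observations still suffice. On an open set of smooth hazards we also give a reduction from sparse parity with noise, which applies to all algorithms.

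\subsection{Related Work}

Forests for quantiles and survival curves include those of \citet{meinshausen}, \citet{ishwaran} and \citet{athey}. The closest work on censored data is \citet{cui}. They show that covariate-dependent censoring biases the usual splitting statistics. They prove high-dimensional consistency under conditions on the marginal signal, with a fixed number of censoring variables, and they propose a corrected rule whose rate depends only on the failure variables. \citet{gorst} study marginal screening in single-index hazard models. These papers give sufficient conditions for particular procedures. They do not determine the cost of the problem.

For uncensored data, \citet{tan} nearly characterize the sparse functions of binary covariates that greedy trees can learn. Our proof that greedy forests fail adapts their coupling and symmetry argument. \citet{joshi}, extending the leap complexity of \citet{abbe}, find the statistical query exponent when the response depends on $k$ covariates through a fixed conditional law. Our $r^*(\lambda,1)$ is their leap exponent for the observed response, and our query lower bound uses the same second-moment method, which goes back to \citet{blum}. Their upper bound does not cover our setting, because the law of a censored response may depend on all $p$ covariates and ranges over an infinite-dimensional family. Our screening step grows large Fourier coefficients in the manner of \citet{kalai}.

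The idea that an adversary can erase low-order correlations, with linear programming duality describing when, appears in agnostic learning \citep{dachman}. \citet{austrin} show that large random sets support distributions with uniform low-order marginals. We need two linked measures with this property at every time, each uniformly close to a prescribed measure. Computational barriers are also known for truncated Gaussian data \citep{diak} and for missing data \citep{verchand}, while \citet{zilberstein} study efficient fitting of Cox models under truncation and censoring. In our model, censoring is ignorable and the survival curve is identified throughout follow-up.

\subsection{Organization}

Section~\ref{sec:meth} gives the model, defines $r^*$ and describes the algorithm. Section~\ref{sec:theory} proves that $r^*$ determines the statistical query complexity and studies consistency. Section~\ref{sec:examples} computes $r^*$ for index models, proportional hazards, random hazards and smooth hazards. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

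\section{Censoring Masks and the Screened Tree}\label{sec:meth}

\subsection{Forest weights under censoring}

We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=\ind\{T\le C\}$. Follow-up lasts from time $0$ to time $1$. Thus $C\in[0,1]$, and $C=1$ means that the subject is followed to the end. Write $G(t|x)=\PP(C\ge t\mid X=x)$.

A tree gives equal weights, summing to one, to the observations in the leaf of a test point $x$. A forest averages these over its trees to obtain weights $w(X_i,x)$. Let $\hat F(t|x)$ be the weighted Kaplan--Meier estimator of the distribution function of $T$, and let
\[
\hat R(t|x)=\sum_{i=1}^n w(X_i,x)\ind\{Y_i\ge t\}.
\]
If $\hat G$ is the product-limit estimator for $C$ with the same weights, the estimating function of \citet{libradic} factors as
\[
(1-\tau)\hat G(q|x)-\sum_{i=1}^n w(X_i,x)\ind\{Y_i>q\}=\hat G(q|x)\{\hat F(q|x)-\tau\}.
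\]
We therefore estimate the $\tau$-th quantile by $\hat q_\tau(x)=\inf\{q:\hat F(q|x)\ge\tau\}$. The difficulty in high dimension is to find weights that localize in the right covariates.

\subsection{Motivation}

Consider nine independent fair binary risk factors $z$, arranged in three groups of three. The hazard is $2$ if all factors in some group are present, and $1$ otherwise. Every factor shortens survival, so every factor has a main effect that an oracle forest can see.

Let $|z|$ be the number of factors present. It ranges from $3$ to $9$ in the high-risk class and from $0$ to $6$ in the low-risk class. Retain subjects at baseline with probability proportional to $\theta^{|z|}$, using one value of $\theta$ in each class. Choose these values so that the mean of $|z|$ among retained subjects is $9/2$ in both classes. By symmetry, each factor is then present in half of the retained subjects of each class, and hence in half of the drop-outs. So each factor, taken alone, is independent of $(Y,\delta)$. No splitting statistic can tell it from noise, although $T$ and $C$ are independent given the factors.

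\subsection{Full model}

\begin{condition}\label{c1}
$X$ is uniform on $[0,1]^p$.
\end{condition}

Independent covariates with known continuous marginals reduce to this case by transformation. Discrete covariates correspond to hazards that are step functions.

\begin{condition}\label{c2}
On $[0,1]$, the hazard of $T$ given $X$ is $\lambda(t|X_S)$. Here $S$ is an unknown ordered list of $k$ distinct indices, and $\lambda:[0,1]\times[0,1]^k\to[0,L]$ is measurable. For each $j\le k$, the function $\lambda$ is not almost everywhere equal to a function free of $z_j$.
\end{condition}

The function $\lambda$ stays fixed as $p$ grows. We write $\lambda_t=\lambda(t|\cdot)$ and $F(t|z)=1-\exp\{-\int_0^t\lambda(u|z)\,du\}$.

\begin{condition}\label{c3}
$T$ and $C$ are independent given $X$. For a fixed $g\in(0,1]$ and every $x$, the function $G(\cdot|x)$ is at least $g$ and is $(1/g)$-Lipschitz on $(0,1]$.
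\end{condition}

We denote this class of censoring laws by $\cG_g$, in any dimension. An atom of $C$ at zero is allowed, and only measurability in $x$ is required. The at-risk probability satisfies
\[
R_t(x)=\PP(Y\ge t\mid X=x)=G(t|x)\{1-F(t|x_S)\}\in[\gamma,1],\qquad \gamma=ge^{-L}.
\]

The exponent is defined in the $k$-dimensional model. There the covariate is $Z$, uniform on $[0,1]^k$, and censoring depends on $Z$. Write $[k]=\{1,\dots,k\}$.

\begin{definition}
Let $U\subsetneq[k]$. A censoring law is a \emph{$(U,r)$-mask} if $Z_A$ is independent of $(Z_U,Y,\delta)$ for every $A\subseteq[k]\setminus U$ with $|A|\le r$. The covariates outside $U$ are called \emph{hidden}. The \emph{censoring exponent} $r^*(\lambda,g)$ is the least $r\ge1$ such that $\cG_g$ contains no $(U,r)$-mask for any $U\subsetneq[k]$.
\end{definition}

Let $w_0=1,w_1,w_2,\dots$ be the Walsh functions in Paley order. They take the values $\pm1$ and form an orthonormal basis of $L^2[0,1]$. For a multi-index $m$, put $\chi_m(x)=\prod_jw_{m_j}(x_j)$ and $\supp m=\{j:m_j\ne0\}$. Define
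\[
\cN(U,r)=\bigl\{h\in L^2([0,1]^k):\ \E[h\mid Z_{U\cup A}]=\E[h\mid Z_U]\text{ whenever }|A|\le r\bigr\}.
\]
Equivalently, $h\in\cN(U,r)$ when $h$ is orthogonal to every $\chi_m$ with $1\le|\supp m\setminus U|\le r$. We use the transformed responses
\[
\cW_M=\bigl\{\min(Y,t),\ \delta\ind\{Y\le t\}:\ t=j2^{-M},\ 1\le j\le2^M\bigr\}.
\]

\begin{lemma}\label{lem:mask}
Under Conditions \ref{c1}--\ref{c3}, the following are equivalent in the $k$-dimensional model.
\begin{enumerate}
\item[(a)] $G$ is a $(U,r)$-mask.
\item[(b)] $R_t$ and $\lambda_tR_t$ belong to $\cN(U,r)$ for almost every $t$.
\item[(c)] $\E[\chi_m(Z)W]=0$ whenever $1\le|\supp m\setminus U|\le r$ and $W\in\bigcup_M\cW_M$.
\end{enumerate}
There is no $(U,r)$-mask with $r\ge k-|U|$. In particular, $1\le r^*\le k$.
\end{lemma}

\subsection{Algorithm}

Algorithm~\ref{alg} looks for sets of at most $r$ new covariates that are associated with the observed response. It may accept covariates that affect only censoring, but Bessel's inequality bounds their number. A pruning step then removes them by comparing event counts with time at risk.

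For $J\subseteq[p]$ with $|J|=k$, divide time and the coordinates in $J$ into dyadic cells $I\times B$ of side $2^{-M}$. Define
\begin{equation}\label{eq:psi}
\hat\Psi(J)=\sum_{I\times B}\frac{\bigl(n^{-1}\sum_i\delta_i\ind\{Y_i\in I,\,X_{iJ}\in B\}\bigr)^2}{n^{-1}\sum_i|I\cap[0,Y_i]|\,\ind\{X_{iJ}\in B\}},
\end{equation}
where a term with zero denominator is omitted.

\begin{algorithm}[ht]
\caption{Screened censored quantile tree}\label{alg}
\begin{algorithmic}[1]
\Require the data, sparsity $k$, order $r\le k$, resolution $M$, test point $x$, level $\tau$
\State $V\gets\emptyset$
\For{$k$ rounds}
\State list all $m\in\{0,\dots,2^M-1\}^p$ with $|\supp m|\le k$ and $1\le|\supp m\setminus V|\le r$
\State accept $m$ if $|n^{-1}\sum_i\chi_m(X_i)W_i|>1/(2M)$ for some $W\in\cW_M$
\State add the supports of all accepted $m$ to $V$
\EndFor
\State $\hat S\gets$ a maximizer of $\hat\Psi(J)$ over $J\subseteq V$ with $|J|=k$ (arbitrary if $|V|<k$)
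\State split the coordinates in $\hat S$ into cubic leaves of side $1/\lceil n^{1/(k+2)}\rceil$
\State \Return $\hat S$, and the estimators $\hat F(\cdot|x)$ and $\hat q_\tau(x)$ from the leaf of $x$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Developments}\label{sec:theory}

\subsection{Time complexity}

A \emph{statistical query algorithm} \citep{kearns} adaptively chooses functions $\psi(X,Y,\delta)$ with values in $[-1,1]$. For each one it receives the expectation, up to an arbitrary error of at most $\epsilon$. If it makes $Q$ queries, its \emph{cost} is $Q/\epsilon^2$. Up to logarithmic factors, this is the work needed to answer the queries by sample means. Below, $\hat S=S$ means equality as sets.

\begin{theorem}\label{thm:upper}
Assume Conditions \ref{c1}--\ref{c3} and let $r^*(\lambda,g)\le r\le k$. There is $M_0=M_0(\lambda,g)$ such that, for every $M\ge M_0$, there are constants $c,K>0$ depending only on $(\lambda,g,M)$ with the following property. For all $p$, $S$, $G\in\cG_g$ and $n\ge K\log(2p)$, with probability at least $1-e^{-cn}$, Algorithm~\ref{alg} finds $\hat S=S$ using at most $Kp^r$ sample means and $Knp^r$ operations. It also finds $S$ from at most $Kp^r$ statistical queries of tolerance $c$.
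\end{theorem}

Taking $r=k$ shows that $O(\log p)$ observations always suffice. Thus the obstruction in the next theorem is purely computational.

Let $r=r^*(\lambda,g)$. By definition, $\cG_g$ contains a $(U,r-1)$-mask $G$ for some $U$. If $r=1$, take $U=\emptyset$ and $G\equiv1$. For a target $\phi\in L^2([0,1]^k)$, such as $F(t|\cdot)$ or a conditional quantile truncated at time $1$, put $\Delta^2=\E\operatorname{Var}\{\phi(Z)\mid Z_U\}$.

\begin{theorem}\label{thm:lower}
Assume Conditions \ref{c1}--\ref{c3} and $p>k$. Draw $S$ uniformly and let the censoring law be $G(\cdot|X_S)$, with $G$ as above. Consider any randomized statistical query algorithm with $Q$ queries of tolerance $\epsilon$. It may know $\lambda$, $G$ and the entries $S_U$ of $S$ indexed by $U$. There is a valid way of answering its queries under which
\[
\PP(\hat S=S)\le\omega+4\max(L,1/g)\,\frac{Q}{\epsilon^2}\,\omega^{r^*},\qquad \omega=\frac{k^2}{p-k}.
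\]
The same bound holds for the probability that it returns a function $\hat\phi$ with $\int\{\hat\phi(x)-\phi(x_S)\}^2dx<\Delta^2/2$.
\end{theorem}

Together, Theorems \ref{thm:upper} and \ref{thm:lower} show that the least cost of finding $S$ with probability $2/3$, uniformly over $S$ and $\cG_g$, is
\[
\Theta\bigl(p^{\,r^*(\lambda,g)}\bigr).
\]
The hidden covariates are relevant, so $\Delta>0$ for some truncated quantile. The lower bound therefore applies to quantile estimation as well.

\subsection{Consistency}

Once $S$ is known, the leaves need not localize in the censoring covariates.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:upper}, suppose also that $|\lambda(t|z)-\lambda(t|z')|\le L\|z-z'\|_\infty$. Fix $z$ and let $x_S=z$. Then, uniformly over $p$, $S$ and $G\in\cG_g$ with $n\ge K\log(2p)$,
\[
\sup_{t\le1}|\hat F(t|x)-F(t|z)|=O_p(n^{-1/(k+2)}).
\]
If the quantile $q_\tau(z)$ lies in $(0,1)$ and $\lambda(\cdot|z)$ is bounded away from zero near it, then $\hat q_\tau(x)-q_\tau(z)=O_p(n^{-1/(k+2)})$.
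\end{theorem}

This is the classical Lipschitz rate in dimension $k$ \citep{stone}, and it holds with $p$ exponentially large in $n$.

We next consider greedy methods. A \emph{forward procedure} gives every covariate a score at each step and selects the highest, breaking ties at random. One rule computes all scores. The score of covariate $j$ may use the responses, shared randomness, column $j$ of the data, a private random seed, the steps at which $j$ has already won, and the columns and seeds of the earlier winners. It may not use the label $j$ itself. All randomness is independent of the data, and the seeds are exchangeable across covariates given the shared randomness. Each column may include the coordinate of an independent uniform test point.

A forest is \emph{greedy} if, in each tree, the path to the test point is an initial segment of a forward procedure. This includes CART and log-rank splitting, random candidate sets, resampling and honest trees. The number of trees is unrestricted.

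\begin{theorem}\label{thm:greedy}
Assume Conditions \ref{c1}--\ref{c3} and $p>k$.
\begin{enumerate}
\item[(a)] If $r^*=1$, there are constants $c,K>0$ and a forward procedure with at most $K$ steps that selects all of $S$ with probability at least $1-e^{-cn}$, for every $G\in\cG_g$ and $n\ge K\log(2p)$.
\item[(b)] If $r^*\ge2$, let the censoring law be a $(U,1)$-mask applied to $X_S$. For every $n$, a forward procedure with $D$ steps selects a hidden covariate with probability at most $kD/(p-k)$.
\item[(c)] If $g\le e^{-L}$, then for every $\lambda$ there is $G\in\cG_g$ for which the bound in (b) holds, with $U=\emptyset$, for all procedures whose scores ignore $\delta$.
\end{enumerate}
In case (b) or (c), take a greedy forest of the corresponding kind with depth $o(p)$, and a time $t$ at which $F(t|\cdot)$ depends on the hidden covariates. As $p\to\infty$, the estimators $\hat R(t|X)$ and $\hat F(t|X)$ cannot both be consistent at an independent test point $X$.
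\end{theorem}

If every child node keeps a fixed fraction of its parent, as in Condition 2 of \citet{libradic}, the depth is $O(\log n)$. The failure then persists as long as $\log n=o(p)$. Part (c) shows that splitting on $Y$ alone can fail for every hazard. Part (b) identifies hazards for which no greedy splitting rule helps.

\section{Examples}\label{sec:examples}

\subsection{Index models}

\begin{proposition}\label{prop:index}
Assume Conditions \ref{c1}--\ref{c3}. Suppose that for almost every $t$ we have $\lambda_t=\varphi_t\circ\eta_t$, where $\varphi_t$ is strictly monotone and $\eta_t$ is a finite sum of bounded functions of at most $r$ coordinates each. Then $r^*(\lambda,g)\le r$ for every $g$.
\end{proposition}

With $r=1$ this covers Cox models with bounded additive predictors and additive hazards models. It also covers location and accelerated failure time models with bounded additive predictors and Gaussian errors, such as those simulated by \citet{libradic}. For these models the cost remains linear in $p$.

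\subsection{Proportional hazards}

For proportional hazards, the existence of a mask is a property of the relative risk alone.

\begin{proposition}\label{prop:ph}
Assume Conditions \ref{c1} and \ref{c2}, with $\lambda(t|z)=\lambda_0(t)\rho(z)$ for bounded nonnegative $\lambda_0$ and $\rho$. Some class $\cG_g$ with $g>0$ contains a $(U,r)$-mask if and only if there is a function $\mu$, bounded above and away from zero, such that
\[
\mu\in\cN(U,r)\quad\text{and}\quad\rho\mu\in\cN(U,r).
\]
If $\rho$ is constant on the cells of a product grid, then $\mu$ can be taken constant on the same cells. In that case no such $\mu$ exists exactly when there are grid functions $a,b\perp\cN(U,r)$ such that $a+\rho b$ is nonnegative and not identically zero.
\end{proposition}

For grid functions, $\max_gr^*(\lambda,g)$ can thus be computed by finitely many linear programs.

\subsection{Random hazards}

From now on $\lambda(t|z)=\rho(z)$ is positive and constant in time. Without censoring, $R_t=e^{-t\rho}$. Letting $t\downarrow0$ in Lemma~\ref{lem:mask}(b) shows that a $(U,1)$-mask would force $\rho\in\cN(U,1)$. Hence
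\begin{equation}\label{eq:generic}
r^*(\rho,1)=1\quad\text{whenever}\quad\E[\rho(Z)(Z_j-\tfrac12)]\ne0\ \text{ for all }j.
\end{equation}
The hard uncensored models therefore lie in a union of $k$ hyperplanes. Under censoring, the following random models are typically hard.

\begin{theorem}\label{thm:random}
Divide $[0,1]^k$ into $\ell^k$ equal cubes, with $\ell\ge2$. Let the values of $\rho$ on these cubes be independent and uniform on $[1,2]$. Then $r^*(\rho,1)=1$ almost surely. For every fixed $g\in(0,1)$:
\begin{enumerate}
\item[(a)] if $\ell$ is fixed and $k\to\infty$, then
\[
\PP\Bigl(\bigl|r^*(\rho,g)-(1-1/\ell)k\bigr|\le2\sqrt{k\log k}\Bigr)\to1;
\]
\item[(b)] if $k\ge2$ is fixed and $\ell\to\infty$, then $\PP\{r^*(\rho,g)=k\}\to1$.
\end{enumerate}
\end{theorem}

Reweighting the sample once cannot produce this effect. The cell values of $\rho$ are almost surely distinct, so the functions $t\mapsto e^{-t\rho}$ on different cells are linearly independent. If $G(t|z)=G_0(z)>0$ on $(0,1]$ and $a$ is a nonzero centered grid function of one coordinate, then $\E[aG_0e^{-t\rho}]$ cannot vanish for all $t$. So baseline drop-out alone hides nothing in these models. The masks in Theorem~\ref{thm:random} keep adjusting the risk set over time.

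\subsection{Smooth hazards}

The last result gives hard models that are stable under perturbation, together with hardness beyond statistical queries. In the \emph{noisy $k$-parity problem}, the $p$ coordinates are divided into $k$ equal blocks, and block $j$ contains one secret index $s_j$. A sample consists of a uniform $\zeta\in\{\pm1\}^p$ and the label $\prod_j\zeta_{s_j}$, flipped with probability $1/4$. The task is to find the secret indices. This is the usual sparse parity problem after a random division into blocks, and it is conjectured to need time $p^{\Omega(k)}$. See \citet{valiant} for algorithms that reduce the exponent by a constant factor.

\begin{theorem}\label{thm:open}
Fix $k\ge2$ and $g\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a nonempty open set of positive functions in $C([0,1]^k)$ on which $r^*(\rho,g)=k$.
\item[(b)] There is a nonempty open set of positive functions in $C^k([0,1]^k)$ with the following property. For each $\rho$ in it, there are $G\in\cG_g$ and a randomized map, not depending on the secret, that turns one noisy $k$-parity sample into one exact sample of $(X,Y,\delta)$. This sample has uniform $X$, hazard $\rho(X_S)$ and censoring law $G(\cdot|X_S)$, where $S=(s_1,\dots,s_k)$. The map takes $O(p)$ operations, counting a draw from a distribution that does not depend on $p$ as one operation.
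\end{enumerate}
\end{theorem}

In (b), any algorithm that finds $S$ solves noisy $k$-parity with the same sample size and $O(np)$ additional operations. By \eqref{eq:generic} and Theorem~\ref{thm:upper}, on an open dense part of either set the uncensored problem is solved in time $O(p\log p)$. The covariate effects in (b) are small, but they do not shrink with $p$.

\section{Discussion}\label{sec:disc}

Under Conditions \ref{c1}--\ref{c3}, unknown censoring leaves the logarithmic sample size and the Lipschitz estimation rate intact. It can raise the statistical query exponent from $1$ to $k$. Whether a greedy method can keep up with an uncensored oracle depends on the structure of the hazard. An additive index is enough for this, whereas a main effect in every relevant covariate is not.

The lower bounds are worst-case statements, in which the censoring law is chosen to suit the hazard. They limit the guarantees available without a censoring model and do not say that masks are common in practice. The constants in Theorem~\ref{thm:upper} come from compactness and are not explicit. The exponent always refers to $p\to\infty$ for a fixed hazard, also in Theorem~\ref{thm:random}.

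The masks in Theorems \ref{thm:random} and \ref{thm:open} use censoring that acts before the first events. Some such feature is needed, because if $G(0+|z)=1$ then the argument for \eqref{eq:generic} still applies. An atom at zero is not itself essential. For the delayed hazard $2\rho(z)\ind\{t>1/2\}$, one can spread the atom uniformly over $[0,1/2]$ and run the same mask at double speed afterwards.

Two questions remain open. The first is the right exponent for correlated covariates. The second is whether every mask, and not only those of Theorem~\ref{thm:open}(b), implies hardness for all algorithms under a standard assumption.

\begin{thebibliography}{99}\small

\bibitem[Abbe et~al.(2023)]{abbe} Abbe, E., E. Boix-Adser\`a, and T. Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In \emph{Conference on Learning Theory}.

\bibitem[Athey et~al.(2019)]{athey} Athey, S., J. Tibshirani, and S. Wager (2019). Generalized random forests. \emph{Annals of Statistics} 47, 1148--1178.

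\bibitem[Austrin and H{\aa}stad(2011)]{austrin} Austrin, P. and J. H{\aa}stad (2011). Randomly supported independence and resistance. \emph{SIAM Journal on Computing} 40, 1--27.

\bibitem[Bitouz\'e et~al.(1999)]{bitouze} Bitouz\'e, D., B. Laurent, and P. Massart (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Annales de l'Institut Henri Poincar\'e (B)} 35, 735--763.

\bibitem[Blum et~al.(1994)]{blum} Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{Symposium on Theory of Computing}.

\bibitem[Boucheron et~al.(2005)]{bblm} Boucheron, S., O. Bousquet, G. Lugosi, and P. Massart (2005). Moment inequalities for functions of independent random variables. \emph{Annals of Probability} 33, 514--560.

\bibitem[Breiman(2001)]{breiman} Breiman, L. (2001). Random forests. \emph{Machine Learning} 45, 5--32.

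\bibitem[Cui et~al.(2022)]{cui} Cui, Y., R. Zhu, M. Zhou, and M. R. Kosorok (2022). Consistency of survival tree and forest models: splitting bias and correction. \emph{Statistica Sinica} 32. arXiv:1707.09631.

\bibitem[Dachman-Soled et~al.(2015)]{dachman} Dachman-Soled, D., V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. In \emph{Symposium on Discrete Algorithms}.

\bibitem[Diakonikolas et~al.(2024)]{diak} Diakonikolas, I., D. M. Kane, T. Pittas, and N. Zarifis (2024). Statistical query lower bounds for learning truncated Gaussians. In \emph{Conference on Learning Theory}.

\bibitem[Gorst-Rasmussen and Scheike(2013)]{gorst} Gorst-Rasmussen, A. and T. H. Scheike (2013). Independent screening for single-index hazard rate models with ultrahigh dimensional features. \emph{Journal of the Royal Statistical Society B} 75, 217--245.

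\bibitem[Ishwaran et~al.(2008)]{ishwaran} Ishwaran, H., U. B. Kogalur, E. H. Blackstone, and M. S. Lauer (2008). Random survival forests. \emph{Annals of Applied Statistics} 2, 841--860.

\bibitem[Joshi et~al.(2024)]{joshi} Joshi, N., T. Misiakiewicz, and N. Srebro (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

\bibitem[Kalai et~al.(2009)]{kalai} Kalai, A. T., A. Samorodnitsky, and S.-H. Teng (2009). Learning and smoothed analysis. In \emph{Foundations of Computer Science}.

\bibitem[Kearns(1998)]{kearns} Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM} 45, 983--1006.

\bibitem[Li and Bradic(2019)]{libradic} Li, A. H. and J. Bradic (2019). Censored quantile regression forests. arXiv:1902.03327.

\bibitem[Meinshausen(2006)]{meinshausen} Meinshausen, N. (2006). Quantile regression forests. \emph{Journal of Machine Learning Research} 7, 983--999.

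\bibitem[Stone(1980)]{stone} Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8, 1348--1360.

\bibitem[Tan et~al.(2024)]{tan} Tan, Y. S., J. M. Klusowski, and K. Balasubramanian (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

\bibitem[Tropp(2012)]{tropp} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

\bibitem[Tsiatis(1975)]{tsiatis} Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences} 72, 20--22.

\bibitem[Valiant(2015)]{valiant} Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{Journal of the ACM} 62, article 13.

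\bibitem[Verchand et~al.(2026)]{verchand} Verchand, K. A., A. Pensia, S. Haque, and R. Kuditipudi (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

\bibitem[Zilberstein et~al.(2026)]{zilberstein} Zilberstein, I., I. Anagnostides, A. Kilic, and T. Sandholm (2026). Efficient learning of survival analysis models under outcome-dependent truncation and censoring. arXiv:2610.12538.

\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Assume (a), and let $A=\supp m\setminus U$. Then $\chi_mW$ is a centered function of $Z_A$ times a function of $(Z_U,Y,\delta)$. This gives (c). Next,
\begin{equation}\label{eq:lin}
\E[\chi_m\min(Y,t)]=\int_0^t\E[\chi_mR_u]\,du,\qquad
\E[\chi_m\delta\ind\{Y\le t\}]=\int_0^t\E[\chi_m\lambda_uR_u]\,du.
\end{equation}
Under (c) these vanish at all dyadic $t$, so the integrands vanish almost everywhere. There are countably many $m$, and (b) follows.

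Assume (b), and let $\psi=a(Z_A)b(Z_U)$ be bounded with $\E a(Z_A)=0$. Then $\E\psi=0$, $\E[\psi\ind\{Y\ge t\}]=0$ for almost every $t$, and $\E[\psi\delta\ind\{Y\le t\}]=0$ for every $t$. So the signed measure $\E[\psi\ind\{(Y,\delta)\in\cdot\}]$ is zero, which proves (a).

If $r\ge k-|U|$, then (b) makes $R_t$ and $\lambda_tR_t$ functions of $z_U$. Since $R_t>0$, the same holds for $\lambda_t$. This contradicts Condition~\ref{c2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: a signal that is uniform over censoring.} In dimension $k$, regard $\cG_g$ as a subset of $L^2([0,1]^{k+1})$. It is bounded and convex. It is also closed. Indeed, a convergent sequence has a subsequence that converges in $L^2(dt)$ for almost every $z$, and the common Lipschitz bound makes this convergence uniform in $t\in(0,1]$. Hence $\cG_g$ is weakly compact.

For $U\subsetneq[k]$, let $\Theta_{M,U}(G)$ be the maximum of $|\E\chi_mW|$ over $W\in\cW_M$ and $m\in\{0,\dots,2^M-1\}^k$ with $1\le|\supp m\setminus U|\le r$. This is nondecreasing in $M$. By \eqref{eq:lin} it is weakly continuous in $G$. There is no $(U,r)$-mask, so by Lemma~\ref{lem:mask} the increasing open sets $\{\Theta_{M,U}>1/M\}$ cover $\cG_g$. Compactness gives $M_0$ such that
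\begin{equation}\label{eq:gap}
\Theta_{M,U}(G)>1/M\qquad\text{for all }M\ge M_0,\ U\subsetneq[k],\ G\in\cG_g.
\end{equation}
Now let $G$ depend on all $p$ covariates. Since the hazard depends only on $X_S$, the law of $(X_S,Y,\delta)$ is that of the $k$-dimensional model with censoring law $\E[G(t|X)\mid X_S]$. This average belongs to $\cG_g$, so \eqref{eq:gap} applies to it.

\emph{Step 2: screening.} Let $V^*$ be the union of the supports of those $m$ with $|\supp m|\le k$ for which $|\E\chi_mW|\ge1/(4M)$ for some $W\in\cW_M$. Bessel's inequality gives $\sum_m(\E\chi_mW)^2\le1$ for each $W$. Therefore
\[
|V^*|\le k\cdot16M^2\cdot2^{M+1},
\]
whatever $p$ and $G$ are. Suppose that every mean is computed with error at most $1/(4M)$. Then $V\subseteq V^*$ at all times, so each round lists at most a constant times $p^r$ indices. If $S\not\subseteq V$, apply \eqref{eq:gap} with $U$ indexing the entries of $S$ that lie in $V$. Some listed $m$ supported in $S$ is accepted, and it adds a new member of $S$. After $k$ rounds, $S\subseteq V$.

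\emph{Step 3: pruning.} Let $\Psi(J)$ be \eqref{eq:psi} with sample means replaced by expectations. For each cell, these expectations are the integrals of $\lambda R$ and of $R$ over the cell. Put $\|h\|_R^2=\int h^2R\,dt\,dx$. Then
\[
\Psi(J)=\|\lambda\|_R^2-\min_h\|\lambda-h\|_R^2,
\]
where $h$ ranges over the functions that are constant on the cells for $J$. Let $d_0>0$ be the smallest, over $j\le k$, of the $L^2$ distances from $\lambda$ to the functions free of $z_j$. If $|J|=k$ and $J\ne S$, the minimum is at least $\gamma d_0^2$. If $J=S$, it is at most the squared $L^2$ error of the dyadic approximation of $\lambda$. After enlarging $M_0$, this error is at most $\gamma d_0^2/2$. Thus $\Psi(S)\ge\Psi(J)+\gamma d_0^2/2$ for all $J\neq S$.

Every denominator in $\Psi$ is at least $\gamma2^{-M(k+1)}$, and the number of cells is fixed. Hence there is $\epsilon\in(0,1/(4M)]$, depending only on $(\lambda,g,M)$, such that errors of at most $\epsilon$ give $\hat S=S$. Since $|V|$ is bounded, pruning uses a bounded number of means. This proves the claim for statistical queries.

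\emph{Step 4: sampling.} All statistics that could be requested belong to a fixed family of $O(p^k)$ functions bounded by one. By Hoeffding's inequality, all of their sample means are within $\epsilon$ of their expectations, except with probability $O(p^k)e^{-n\epsilon^2/2}$. This is at most $e^{-cn}$ when $n\ge K\log(2p)$. Each mean takes $O(n)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on $S_U$ and on the internal randomness of the algorithm. Let $\mathcal S$ be the set of remaining choices of $S$, and let $P_S$ be the law of one observation. Put $L_g=\max(L,1/g)$.

The response $O=(Y,\delta)$ has a conditional density $f(o|z)\le L_g$. The dominating measure is Lebesgue measure on $(0,1)\times\{0,1\}$ plus unit atoms at $(0,0)$ and $(1,0)$, so its total mass is $4$. Let $f_0(o|z_U)=\E[f(o|Z)\mid Z_U=z_U]$. Let $P_0$ be the law under which $X$ is uniform and $O$ has conditional density $f_0(o|X_{S_U})$. The likelihood ratio $\Lambda_S=dP_S/dP_0=f/f_0$ satisfies
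\[
\E_0(\Lambda_S-1)^2\le\iint_{f_0>0}\frac{f^2}{f_0}\,dz\,do\le L_g\iint_{f_0>0}\frac{f}{f_0}\,dz\,do\le4L_g.
\]

Suppose that the hidden parts of $S$ and $S'$ share at most $r-1$ columns. Under $P_0$, condition on $O$, $X_{S_U}$ and the shared columns. Then $\Lambda_S$ and $\Lambda_{S'}$ are independent, and the mask property gives each of them conditional mean one. Hence $\Lambda_S-1$ and $\Lambda_{S'}-1$ are orthogonal in $L^2(P_0)$.

For fixed $S$ and any $j\ge1$, the fraction of $S'$ whose hidden part shares at least $j$ columns with that of $S$ is at most $\binom kj\{k/(p-k)\}^j\le\omega^j$. So the Gram matrix of the functions $\Lambda_S-1$ has absolute row sums, and hence operator norm, at most $4L_g\omega^r|\mathcal S|$. For any query $\psi$,
\[
\frac1{|\mathcal S|}\sum_{S\in\mathcal S}(\E_S\psi-\E_0\psi)^2\le4L_g\omega^r.
\]

Answer each query by $\E_0\psi$ when this is valid, and by $\E_S\psi$ otherwise. Consider the run in which all answers are $\E_0\psi$. Its queries and output do not depend on $S$. By Markov's inequality and a union bound, the actual run differs from it for a fraction at most $4L_g\omega^rQ/\epsilon^2$ of $\mathcal S$.

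Finally, one output cannot succeed for two lists with disjoint hidden parts. This is clear for $\hat S$. For $\hat\phi$ it follows from the triangle inequality, since the two targets are at squared distance $2\Delta^2$. So a fixed output succeeds for a fraction at most $\omega$ of $\mathcal S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Theorem~\ref{thm:upper}, it suffices to treat the estimator that uses the true $S$. Its leaf $B$ is a fixed cube of side $h\asymp n^{-1/(k+2)}$ in the coordinates $S$. Put
\[
R_B(t)=\E[R_t(X)\mid X\in B],\qquad \lambda_B(t)=\E[\lambda_t(X_S)R_t(X)\mid X\in B]/R_B(t).
\]
Since $\lambda_B(t)$ is a weighted average, $|\lambda_B(t)-\lambda(t|z)|\le Lh$. Moreover $R_B'\le-\lambda_BR_B$ almost everywhere on $(0,1)$. Thus $G_B(t)=R_B(t)\exp\int_0^t\lambda_B$ is nonincreasing, with values in $[\gamma,1]$. As in \citet{tsiatis}, the responses in the leaf have the same law as independently censored data with hazard $\lambda_B$ and censoring survival function $G_B$. Let $F_B$ be the distribution function with hazard $\lambda_B$.

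For $n_B$ independent observations of this kind, \citet{bitouze} prove that
\[
\PP\Bigl(\sqrt{n_B}\,\sup_{t<1}G_B(t+)\,|\hat F(t|x)-F_B(t)|>u\Bigr)\le2.5\,e^{-2u^2+K_0u},\qquad u>0,
\]
with an absolute constant $K_0$. Here $n_B$ is binomial with mean $nh^k\asymp h^{-2}$, and almost surely no event occurs at time $1$. Since $\sup_t|F_B(t)-F(t|z)|\le Lh$, the first claim follows. Under the additional assumption, $F(\cdot|z)$ increases at a rate bounded away from zero near $q_\tau(z)$. Inverting gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
(a) Let $V$ be the set of earlier winners, and give them score $-1$. Give $j\notin V$ the largest value of $|n^{-1}\sum_i\chi_m(X_i)W_i|$ over $W\in\cW_M$ and those $m\in\{0,\dots,2^M-1\}^p$ with $|\supp m|\le k$ and $\supp m\setminus V=\{j\}$. Work on the event in Step 4 of the proof of Theorem~\ref{thm:upper}. As long as $S\not\subseteq V$, \eqref{eq:gap} shows that the top score exceeds $1/(2M)$, so the winner is a new element of $V^*$. Hence $S\subseteq V$ after at most $|V^*|$ steps.

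(b) Fix a hidden covariate $j$. Run the procedure again with the same data and randomness, but delete all other hidden covariates. If $j$ is the first hidden covariate selected by the original run, the two runs agree up to and including that step.

By the mask property, column $j$ and the $p-k$ irrelevant columns are independent and identically distributed. They are also independent of the responses and of the columns in $S_U$. The law of the reduced run is therefore invariant under permutations of these $p-k+1$ covariates. It selects at most $D$ of them, so it selects $j$ with probability at most $D/(p-k+1)$. Summing over $j$ proves the bound.

(c) Take $G(t|z)=\exp[-\int_0^t\{L-\lambda(u|z)\}du]$. It is at least $e^{-L}\ge g$, and its Lipschitz constant is at most $L\le1/g$. Now $R_t=e^{-Lt}$, so $Y$ is independent of $X$. The proof of (b) applies with $Y$ as the only response.

For the last claim, let $X'$ be $X$ with its hidden coordinates redrawn. If the path of $X$ in a tree uses no hidden covariate, then $X'$ lies in the same leaf. For a forest of depth at most $D$, this gives
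\[
\E\,\xi\le\frac{2kD}{p-k}\to0,\qquad \xi=\sum_i|w(X_i,X)-w(X_i,X')|.
\]
If $\hat R$ is consistent at time $t$, then $\hat R(t|X)$ and $\hat R(t|X')$ both exceed $\gamma/2$ with probability tending to one. Each Kaplan--Meier factor is one minus an event weight divided by an at-risk weight. On this event, the absolute differences between the factors at $X$ and at $X'$, up to time $t$, sum to at most $(2/\gamma+4/\gamma^2)\xi$. Hence $\hat F(t|X)-\hat F(t|X')\to0$ in probability. But $F(t|X_S)-F(t|X'_S)$ has a fixed law that is not concentrated at zero. So $\hat F$ is not consistent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
Suppose that a $(U,r)$-mask exists, and put $\tilde\eta_t=\eta_t-\E[\eta_t\mid Z_U]$. Treating the summands of $\eta_t$ one at a time gives $\E[h\tilde\eta_t\mid Z_U]=0$ for every $h\in\cN(U,r)$. Apply this to $h=R_t$ and $h=\lambda_tR_t$. Under the conditional law given $Z_U$, reweighted by $R_t$, the variables $\eta_t$ and $\varphi_t(\eta_t)$ are then uncorrelated. Since $\varphi_t$ is strictly monotone and $R_t>0$, the function $\eta_t$ depends only on $z_U$. This holds for almost every $t$ and contradicts Condition~\ref{c2}.
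\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ph}]
Given a mask, take $\mu=R_t$ at a time where $\lambda_0(t)>0$ and Lemma~\ref{lem:mask}(b) holds. Conversely, scale $\mu$ so that $\mu\le1$. Let $\bar\rho=\sup\rho$ and $\Lambda_0(t)=\int_0^t\lambda_0$, and put
\[
G(t|z)=\mu(z)\exp[-\Lambda_0(t)\{\bar\rho-\rho(z)\}],\qquad 0<t\le1.
\]
This belongs to $\cG_g$ for small $g$. It gives $R_t=e^{-\bar\rho\Lambda_0(t)}\mu$, so it is a mask by Lemma~\ref{lem:mask}.

Averaging over the cells of a product grid commutes with each $\E[\,\cdot\mid Z_A]$ and with multiplication by a grid function. So $\mu$ may be replaced by its cell averages. We then seek a strictly positive vector orthogonal to the space of all $a+\rho b$. By Stiemke's lemma, a subspace of a finite-dimensional Euclidean space has a strictly positive orthogonal vector exactly when it contains no nonzero nonnegative vector.
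\end{proof}

The next lemma turns a small correction of the uncensored survival function into a mask.

\begin{lemma}\label{lem:light}
Let $\lambda_t=\rho$, $g\in(0,1)$ and $\kappa=(1-g)/4$. Suppose that $\nu_t=e^{-t\rho}(1+v_t)$ and $\rho\nu_t$ belong to $\cN(\emptyset,r)$ for all $t\in[0,1]$. Suppose also that $v_t(z)$ is continuously differentiable in $t$, with $|v_t|\le\kappa/2$ and $|\partial_tv_t|\le\kappa/2$. Then
\[
G(t|z)=e^{-\kappa(1+t)}\{1+v_t(z)\},\qquad0<t\le1,
\]
is a $(\emptyset,r)$-mask in $\cG_g$.
\end{lemma}

\begin{proof}
We have $g\le(1-2\kappa)(1-\kappa/2)\le G\le e^{-\kappa}(1+\kappa/2)\le1$. Also,
\[
-\partial_tG=e^{-\kappa(1+t)}\{\kappa(1+v_t)-\partial_tv_t\}\in[0,2\kappa].
\]
So $G\in\cG_g$. Since $R_t=e^{-\kappa(1+t)}\nu_t$, Lemma~\ref{lem:mask} applies.
\end{proof}

For random hazards the correction is a least squares projection, which must be controlled in the supremum norm. Identify the $N=\ell^k$ cells with the group $\mathbb Z_\ell^k$. Let $\cL$ be the space of centered grid functions that are sums of functions of at most $r\ge1$ coordinates. A grid function lies in $\cN(\emptyset,r)$ exactly when it is orthogonal to $\cL$. The dimension of $\cL$ is $d=\sum_{j=1}^r\binom kj(\ell-1)^j$. Put
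\begin{equation}\label{eq:alpha}
\alpha=d/N\le\PP\{\mathrm{Bin}(k,1-1/\ell)\le r\}.
\end{equation}

\begin{lemma}\label{lem:proj}
Let $\rho$ be as in Theorem~\ref{thm:random}, and let $P_\rho$ be the orthogonal projection onto $\cL+\rho\cL$. Suppose that $N\to\infty$ and $\alpha\log^2N\to0$. There are events $\cE$ with $\PP(\cE)\to1$ such that, for large $N$ and all measurable $\psi:[1,2]\to[-1,1]$,
\[
\E\bigl[\ind_\cE\,\|P_\rho\psi(\rho)\|_\infty\bigr]\le K\sqrt{\alpha\log N},
\]
where $K$ is an absolute constant.
\end{lemma}

\begin{proof}
In this proof, $K$ denotes absolute constants. Let $e(z)\in\mathbb R^d$ list an orthonormal basis of $\cL$ under the uniform measure. The space $\cL$ is translation invariant, so $|e(z)|^2=d$ for every $z$. Put
\[
a(z)=\bigl(1,\ \sqrt{12}\,\{\rho(z)-3/2\}\bigr)^\top,\qquad B(z)=e(z)\otimes I_2,\qquad \Phi(z)=B(z)a(z).
\]
Then $|a(z)|\le2$, and $\Gamma=N^{-1}\sum_z\Phi(z)\Phi(z)^\top$ has mean $I_{2d}$. Its summands are independent and positive semidefinite, with norm at most $4\alpha$. Let $\cE$ be the event that the smallest eigenvalue of $\Gamma$ exceeds $1/2$. For such sums, the matrix Chernoff inequality \citep{tropp} gives
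\begin{equation}\label{eq:chernoff}
\PP(\cE^c)\le2d\exp\{-1/(32\alpha)\}\to0.
\end{equation}

On $\cE$, let $\beta$ be the least squares coefficient of $\psi(\rho)$ on $\Phi$, and put $b(z)=B(z)^\top\beta\in\mathbb R^2$. Then $P_\rho\psi(\rho)=a^\top b$. Off $\cE$, put $b=0$. On $\cE$ we have $\beta^\top\Gamma\beta\le1$, so $|b(z)|\le\sqrt{2d}$ always. Neither $\cE$ nor $b$ depends on the choice of basis, so the law of $b$ is translation invariant. Both components of $b$ lie in $\cL$, so $\sum_zb(z)=0$. It follows that $\E b(z)=0$.

Use a superscript $y$ for quantities computed after replacing $\rho(y)$ by an independent copy. If both configurations lie in $\cE$, subtracting their normal equations gives
\[
N\Gamma(\beta-\beta^y)=B(y)u_y,
\]
where
\[
u_y=a(y)\{\psi(\rho(y))-a(y)^\top b^y(y)\}-a^y(y)\{\psi(\rho^y(y))-a^y(y)^\top b^y(y)\}.
\]
In particular, $|u_y|\le4+8|b^y(y)|$. Thus $b(z)-b^y(z)=H(z,y)u_y$ with $H(z,y)=N^{-1}B(z)^\top\Gamma^{-1}B(y)$. Since $\sum_yB(y)B(y)^\top=NI_{2d}$, on $\cE$ we have
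\[
\sum_y\|H(z,y)\|_{\mathrm F}^2=N^{-1}\operatorname{tr}\{B(z)^\top\Gamma^{-2}B(z)\}\le8\alpha.
\]
Let $\cE_*$ be the event that the original configuration and all $N$ modified ones lie in $\cE$. Then
\begin{equation}\label{eq:diff}
\sum_y|b(z)-b^y(z)|^2\le8\alpha\max_y\{4+8|b^y(y)|\}^2+8N^2\ind_{\cE_*^c}.
\end{equation}

We use the following consequence of \citet[Theorem 2]{bblm}. If $\Xi$ is a real function of independent variables, $\Xi^y$ is obtained by redrawing the variable $y$, and $s\ge2$, then
\[
\|\Xi-\E\Xi\|_{L^s}\le K\sqrt s\,\Bigl\|\Bigl\{\sum_y(\Xi-\Xi^y)^2\Bigr\}^{1/2}\Bigr\|_{L^s}.
\]
Take $s=2\lceil\log N\rceil$, so that $N^{1/s}\le2$. Let $\sigma$ be the $L^s$ norm of $|b(z)|$, which is finite and does not depend on $z$. Each $b^y$ has the law of $b$. So both $\max_y|b^y(y)|$ and $\max_z|b(z)|$ have $L^s$ norm at most $2\sigma$. Apply the moment inequality to the two components of $b(z)$. By \eqref{eq:chernoff} and \eqref{eq:diff},
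\[
\sigma\le K\sqrt s\,\bigl[\sqrt\alpha\,(1+\sigma)+N\exp\{-1/(32\alpha s)\}\bigr].
\]
Since $\alpha\log^2N\to0$ and $\alpha\ge1/N$, the last term in the brackets is eventually at most $\sqrt\alpha$. As $\alpha s\to0$, we can absorb the term containing $\sigma$ and obtain $\sigma\le K\sqrt{\alpha\log N}$. Finally, on $\cE$ we have $\|P_\rho\psi(\rho)\|_\infty\le2\max_z|b(z)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Each expectation in \eqref{eq:generic} is a nonzero linear form in the cell values. So almost surely all coordinates are relevant and $r^*(\rho,1)=1$.

\emph{Lower bounds.} In (a), take $r=\lfloor(1-1/\ell)k-\sqrt{2k\log k}\rfloor$. Hoeffding's inequality and \eqref{eq:alpha} give $\alpha\le k^{-4}$. In (b), take $r=k-1$, so that $\alpha\le k/\ell$. In both cases $\alpha\log^2N\to0$.

Put $u_t=-P_\rho e^{-t\rho}$ and $\nu_t=e^{-t\rho}+u_t$. Then $\nu_t$ is orthogonal to $\cL+\rho\cL$, so $\nu_t$ and $\rho\nu_t$ belong to $\cN(\emptyset,r)$. Expanding the exponential gives
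\[
\sup_{0\le t\le1}\bigl(\|u_t\|_\infty+\|\partial_tu_t\|_\infty\bigr)\le\sum_{j\ge0}\frac{(1+j)2^j}{j!}\,\|P_\rho(\rho/2)^j\|_\infty.
\]
By Lemma~\ref{lem:proj}, the right side tends to zero in probability. With probability tending to one, Lemma~\ref{lem:light} therefore applies to $v_t=e^{t\rho}u_t$, and $r^*\ge r+1$. This proves (b) and the lower bound in (a).

\emph{Upper bound.} Let $r=\lceil(1-1/\ell)k+\sqrt k\,\rceil$. By Lemma~\ref{lem:mask}, a $(U,r)$-mask requires $k'=k-|U|>r$, and in particular $k'\ge2$. The grid functions in $\cN(U,r)$ then form a space of dimension
\[
N\bigl[\ell^{-k'}+\PP\{\mathrm{Bin}(k',1-1/\ell)>r\}\bigr]\le N(1/4+e^{-2})<N/2.
\]
By Proposition~\ref{prop:ph}, a mask makes $\rho=(\rho\mu)/\mu$ a ratio of two elements of this space, with positive denominator. These ratios form a smooth image of an open set of dimension less than $N$, so they have Lebesgue measure zero in $\mathbb R^N$. There are finitely many $U$. Hence $r^*\le r$ almost surely, which completes (a).
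\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Let $\mathbb B$ be either $C([0,1]^k)$ or $C^k([0,1]^k)$, with norm $\|\cdot\|$. Multiplication is a bounded bilinear map on both spaces. Let $\E_j$ integrate out $z_j$, and put
\[
\Pi=I-\prod_j\E_j-\prod_j(I-\E_j).
\]
This is a bounded projection on $\mathbb B$, and $\Pi h=0$ exactly when $h\in\cN(\emptyset,k-1)$. In the $L^2$ basis $e^{2\pi\mathrm i\,m\cdot z}$, $m\in\mathbb Z^k$, it keeps the frequencies with $1\le|\supp m|\le k-1$. For $0<\eta\le1/(4k)$, define
\[
\rho_0(z)=1+\eta\sum_{c=1}^{2k}\cos\{2\pi4^c(z_1+\dots+z_k)\}.
\]
Every function close enough to $\rho_0$ is positive and depends on all coordinates. Also, $\Pi$ annihilates every function of $z_1+\dots+z_k$ modulo one.

\emph{Step 1: a right inverse.} We construct a bounded linear map $J_0:\Pi\mathbb B\to\mathbb B$ such that
\begin{equation}\label{eq:inverse}
\Pi J_0b=0,\qquad\Pi(\rho_0J_0b)=b.
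\end{equation}
For $c\in[2k]$, let
\[
A_c=\{4^c\}\cup\{4^c+4^{c'}:c'\in[2k]\}\cup\{4^c-4^{c'}:c'\in[2k],\ c'\ne c\}.
\]
Finite expansions in base $4$ with digits in $\{-1,0,1,2\}$ are unique. So each integer lies in at most two of the sets $A_c$, and zero lies in none.

Let $P_c$ keep the frequencies $m$ such that $-m_j\notin A_c$ for all $j$. It is a product of $k$ operators, each of which removes finitely many frequencies in one coordinate. Hence it is bounded on the complexification of $\mathbb B$. Every frequency of a function $b\in\Pi\mathbb B$ has a zero coordinate, so at most $2(k-1)$ of the $2k$ projections remove it. Therefore
\[
b=\sum_{c=1}^{2k}b_c,\qquad b_c=P_c\prod_{c'<c}(I-P_{c'})\,b.
\]
Write $\varepsilon_a(z)=e^{2\pi\mathrm i\,a(z_1+\dots+z_k)}$. For $a\in A_c$, every frequency of $\varepsilon_ab_c$ has full support, so $\Pi(\varepsilon_ab_c)=0$. Expanding the cosines gives $\Pi(\rho_0\varepsilon_{4^c}b_c)=(\eta/2)b_c$. Thus
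\[
J_0b=\frac2\eta\operatorname{Re}\sum_{c=1}^{2k}\varepsilon_{4^c}b_c
\]
satisfies \eqref{eq:inverse}.

\emph{Step 2: masks near $\rho_0$.} Let $\rho=\rho_0+h$. For small $\|h\|$, the map $b\mapsto\Pi(\rho J_0b)=b+\Pi(hJ_0b)$ is invertible on $\Pi\mathbb B$, with an inverse of norm at most $2$. Composing $J_0$ with this inverse gives a map $J$ with $\Pi Jb=0$, $\Pi(\rho Jb)=b$ and $\|J\|\le2\|J_0\|$. Put
\[
\nu_t=e^{-t\rho_0}-J\,\Pi(he^{-t\rho_0}).
\]
Since $\Pi e^{-t\rho_0}=\Pi(\rho_0e^{-t\rho_0})=0$, we have $\Pi\nu_t=\Pi(\rho\nu_t)=0$. The function $v_t=e^{t\rho}\nu_t-1$ is a power series in $t$ with values in $\mathbb B$, and
\[
\sup_{0\le t\le1}\bigl(\|v_t\|+\|\partial_tv_t\|\bigr)\le K\|h\|,
\]
where $K$ depends only on $k$ and $\eta$. For small $\|h\|$, Lemma~\ref{lem:light} gives a $(\emptyset,k-1)$-mask $G\in\cG_g$. Taking $\mathbb B=C([0,1]^k)$ proves (a).

\emph{Step 3: the covariates given the response.} Now take $\mathbb B=C^k([0,1]^k)$. Under the mask from Step 2, the response density $f(o|\cdot)$ in the proof of Theorem~\ref{thm:lower} equals
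\[
\rho R_t,\qquad e^{-\kappa(1+t)-t\rho}\{\kappa(1+v_t)-\partial_tv_t\},\qquad 1-e^{-\kappa}(1+v_0),\qquad R_1
\]
at $o=(t,1)$, $(t,0)$, $(0,0)$ and $(1,0)$, respectively. When $\rho=1$ and $v=0$, these are free of $z$ and bounded away from zero uniformly in $t$. Put $f_0(o)=\E f(o|Z)$ and $\phi_o=f(o|\cdot)/f_0(o)-1$. By choosing first $\eta$ and then $\|h\|$ small, we can ensure that
\[
\|\partial_1\cdots\partial_k\phi_o\|_\infty\le\tfrac12\,4^{-k}\qquad\text{for all }o.
\]
By the mask property, for almost every $o$ the Walsh expansion $\phi_o=\sum_ma_m(o)\chi_m$ contains only indices of full support.

Consider the block of indices with $2^{l_j}\le m_j<2^{l_j+1}$ for all $j$. The corresponding part of the series is obtained by taking one dyadic martingale difference in each coordinate. Its supremum norm is therefore at most $\|\partial_1\cdots\partial_k\phi_o\|_\infty\prod_j2^{-l_j}$. The block has $\prod_j2^{l_j}$ terms. The Cauchy--Schwarz inequality in each block gives
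\[
\sum_m|a_m(o)|\le(1-2^{-1/2})^{-k}\,\|\partial_1\cdots\partial_k\phi_o\|_\infty\le\tfrac12.
\]

\emph{Step 4: the reduction.} Take a parity sample and multiply the first block of $\zeta$ by the label. The resulting vector, again called $\zeta$, has density $1+\frac12\prod_j\zeta_{s_j}$ relative to the uniform law. Independently draw $o$ from $f_0$. Then choose the index $m$ with probability $2|a_m(o)|$. With the remaining probability, output a uniform $X$.

If $m$ was chosen, multiply the first block of $\zeta$ by the sign of $a_m(o)$. For each coordinate $i$ in block $j$, draw the $i$-th coordinate of $X$ independently from the density $1+\zeta_iw_{m_j}(\cdot)$. Averaging over $\zeta$, the density of $X$ given $(o,m)$ is
\[
1+\tfrac12\operatorname{sign}\{a_m(o)\}\,\chi_m(x_S).
\]
Averaging over $m$, the density of $X$ given $o$ is $1+\phi_o(x_S)$. The joint density of $(X,o)$ is therefore $f_0(o)\{1+\phi_o(x_S)\}=f(o|x_S)$, as required. The construction does not use the secret and takes $O(p)$ operations.
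\end{proof}

\end{document}
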